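# Learning Gaussian Location Mixtures via Truncated Features and Sequential Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng, Xie, and He, and also Do and Dao, proved that a mixture of $k$ Gaussians in $\mathbb R^d$ with known common covariance can be learned in total variation at polynomial cost, whatever its means and weights. We give a short proof of the exact-real theorem of Zheng, Xie, and He at full strength.

A sweep over the coordinates finds $k$ functions whose span approximates the square root of every non-negligible component near a given center. Distant components cannot disturb the sweep, because truncating the features of two independent views preserves the rank bound on their cross-moment. The normalized sum of squares of the $k$ functions is a density, and its conditional means give a better center. After logarithmically many repetitions on each of polynomially many observations, one least-squares fit yields the sampler.

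## 1 Introduction and main result

The components of a Gaussian mixture may be statistically impossible to recover even when its law can be estimated from few samples. For identity covariance, Diakonikolas and Kane learned the law in quasipolynomial time [DK20], and later in polynomial time when all means lie in a ball of radius $O(\sqrt{\log k})$ [DK25]. Two recent papers remove the radius restriction [ZXH, DD26]. Our purpose is to prove their common conclusion by a much shorter route.

The data are independent draws from

$$P=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_d),\qquad w_i\ge0,\quad \sum_i w_i=1,\tag{1}$$

with no condition on the means $\mu_i\in\mathbb R^d$.

**Theorem 1.1** ([ZXH, Theorem 1.1]; see also [DD26, Theorem 9.1]). *There is an algorithm that takes $d,k\ge1$, $0<\varepsilon,\delta<1/4$, and samples from (1), and outputs a finite randomized sampling program. With probability at least $1-\delta$, the law $\widehat P$ of the program's output satisfies $\mathrm{TV}(P,\widehat P)\le\varepsilon$. On every outcome, the sample count, the training operation count, the number of real registers and instructions in the program, and its operation count per call are bounded by a universal polynomial in $d,k,\varepsilon^{-1},\log(1/\delta)$.*

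We use the machine of [ZXH]. Real arithmetic, comparison, square root, exponential, logarithm, and a standard Gaussian draw each cost one operation. Two Gaussian draws give the uniform variable $e^{-(G_1^2+G_2^2)/2}$. A known positive-definite covariance reduces to (1) by a linear change of variables.

**Relation to prior work.** Both earlier proofs estimate high-order moments near approximate centers. They must therefore control components that are too light to locate but far enough away to dominate those moments.

- Zheng, Xie, and He [ZXH] build gates from derivative sketches, compress the gated moments, and approximate Hermite features by randomized circuits. They then prove a likelihood bound linear in the omitted mass and refine a cover by robust posterior mean estimation.
- Do and Dao [DD26] construct a cover whose radius depends on the component's weight and bound the leakage between its cells. They then sum each local Hermite series by a conformal change of variable, using low-rank moment estimates.

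The proof below needs no moment tensors, Hermite expansions, gates, cells, or robust estimators. Beyond elementary inequalities, it uses two textbook routines: Jacobi diagonalization and projected gradient descent.

Several ideas are borrowed. Splitting a Gaussian observation is data fission [LDWR21] and appears in both earlier proofs. Low-rank cross-moments of independent views are standard [AHK12]. Repeated compression to rank $k$ comes from [LL22, DK25]. We index it by coordinate instead of degree, which makes it a tensor-train sweep [Ose11, HHL+22]. Squared tensor trains and their sequential sampling appear in [HWF+18, NPO21]. Making polynomials multilinear by subdividing variables is a familiar device; compare [OD14, Chapter 11].

Improving centers by denoising at decreasing noise levels follows [GKL25, ZXH]. Our denoising bound adapts Solomonoff's principle that a dominating measure predicts well [Sol78], in the exponential Hellinger form of Hutter and Muchnik [HM07]. Quadratic forms in square-root features are fitted in [ZXH] and by Chen and Kalavasis [CK26], who also use the sum of squared features as a rejection proposal. The least-squares criterion for density ratios is that of [KHS09].

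### 1.1 From a local subspace to a global sampler

**Truncation preserves rank.** Suppose two views $Y,Y'$ are independent and identically distributed given the component. For any bounded vector function $g$, the matrix $\mathbb E\,g(Y)g(Y')^T$ is positive semidefinite of rank at most $k$. We take $g$ to be a truncated polynomial feature map. Truncation barely changes the feature mean of a nearby component. It may change that of a distant component arbitrarily, but this component still occupies only one of the $k$ available dimensions.

**Domination suffices for denoising.** If the square root of a Gaussian density lies in the span of $k$ orthonormal functions, the average $q$ of their squares is at least $1/k$ times that density. Predicting each coordinate from the previous ones under $q$ then recovers the Gaussian's mean with squared error $O(\log k)$. It does not matter where the remaining mass of $q$ lies. No density is fitted at intermediate scales, and only failure probabilities accumulate.

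**The final density ratio is bounded.** We run this refinement separately on many observations. The average of the resulting densities $q$ dominates $P/k$ up to a small error. It remains to learn a ratio bounded by $k$, for which least squares is enough.

## 2 Three ingredients of the algorithm

Write $\phi$ for the standard Gaussian density in any dimension, and $\phi_y=\phi(\cdot-y)$. The norms $L^1$ and $L^2$ refer to Lebesgue measure. Each $G$ or $G_\ell$ is a fresh standard Gaussian vector. Computing the cross-covariance gives the splitting rule

$$X\sim\mathcal N(y,\sigma^2I)\quad\Longrightarrow\quad X+\sigma G,\ X-\sigma G\ \text{ are independent }\mathcal N(y,2\sigma^2I).\tag{2}$$

Fix $n\ge k$ and $0<\beta\le1/4$, and put $k_j=\min(k,2^j)$. A *train* is a list of matrices $W_j\in\mathbb R^{k_j\times 2k_{j-1}}$, $1\le j\le n$, with orthonormal rows. It defines vector-valued functions of $x\in\mathbb R^n$ by

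$$u_0=1,\qquad \widetilde u_j=\begin{pmatrix}u_{j-1}\\ x_ju_{j-1}\end{pmatrix},\qquad u_j=W_j\widetilde u_j.\tag{3}$$

The entries of $\widetilde u_j$ and $u_j$ are multilinear polynomials in $x_1,\dots,x_j$. Under $\phi$, the coordinate $x_j$ has mean zero and variance one and is independent of $u_{j-1}$. Induction therefore gives $\mathbb E_\phi\,\widetilde u_j\widetilde u_j^T=I$ and $\mathbb E_\phi\,u_ju_j^T=I$. Put

$$v=u_n\sqrt\phi,\qquad q=\|v\|^2/k.$$

We call $v$ the *frame* of the train. Its $k$ entries are orthonormal in $L^2$, so $q$ is a probability density. Say that a function $v:\mathbb R^n\to\mathbb R^k$ *represents* a point $y$ if

$$\big\|\sqrt{\phi_y}-\langle\theta,v\rangle\big\|_{L^2}\le\beta\quad\text{for some }\|\theta\|\le1.\tag{4}$$

**Theorem 2.1 (Local frame).** *Let $R\ge1$. Given samples from any mixture $\sum_{i=1}^k w_i\phi_{\mu_i}$ on $\mathbb R^n$, an algorithm of cost $\mathrm{poly}(n,\beta^{-1},e^{R^2})$ returns a train. With probability at least $1-\beta$, its frame represents every $\mu_i$ for which*

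$$w_i\ge\beta/k,\qquad \|\mu_i\|\le R,\qquad \|\mu_i\|_\infty\le\beta/R.\tag{5}$$

**Theorem 2.2 (Sampling and denoising).** *Given any train, $\mathrm{poly}(n)$ operations suffice to sample exactly from $q$, and to evaluate a map $T:\mathbb R^n\to\mathbb R^n$ with the following property. If the frame represents $y$ and $\|y\|_\infty\le1$, then $Z\sim\phi_y$ satisfies*

$$\|T(Z)-y\|^2\le20\log(2\sqrt k/\beta)$$

*with probability at least $1-2\beta$.*

**Theorem 2.3 (Least-squares sampler).** *Put $b=\varepsilon^2/(64k)$. Let $v_1,\dots,v_N$ be translates of frames, each given by its train and its shift. Suppose a probability density $p$ on $\mathbb R^n$ satisfies*

$$\Big\|p-\frac1N\sum_{s=1}^N\langle\theta_s,v_s\rangle^2\Big\|_{L^1}\le b\tag{6}$$

*for some unknown vectors with $\|\theta_s\|\le1$. From samples of $p$, an algorithm constructs a sampler whose law is within $\varepsilon$ of $p$ in total variation with probability at least $1-\delta/2$. Its training cost, program size, and cost per call are $\mathrm{poly}(n,N,\varepsilon^{-1},\log(1/\delta))$.*

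In all three statements, the cost bounds hold on every outcome, whether or not the accuracy hypotheses are met. Sections 3–5 contain the proofs. We first deduce Theorem 1.1.

### 2.1 Parameters and the refinement procedure

Set

$$b=\frac{\varepsilon^2}{64k},\qquad J=\Big\lceil\log_2\frac{16d}b\Big\rceil,\qquad \beta=\frac b{12J},\qquad R^2=80\log\frac{2\sqrt k}\beta,$$

$$m=\lceil R^4/\beta^2\rceil,\qquad n=dm,\qquad N=\Big\lceil\frac{8k^2}{b^2}\log\frac{4k}\delta\Big\rceil,\qquad \sigma_\ell=2^{\ell/2}.$$

These choices give $R\ge1$, $\beta\le1/4$, and $n\ge k$.

**Flattening the means.** Define the isometric embedding $\Lambda x=m^{-1/2}(x,\dots,x)$ of $\mathbb R^d$ in $\mathbb R^n$. Let $V$ be its range and $\Pi=\Lambda\Lambda^T$ the orthogonal projection onto $V$. For $X\sim P$, the vector $\Lambda X+(I-\Pi)G$ has density $p=\sum_iw_i\phi_{\Lambda\mu_i}$. The map $\Lambda^T$ carries $p$ back to $P$ and cannot increase total variation, so it suffices to learn $p$.

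From now on we write $\mu_i$ for $\Lambda\mu_i\in V$. The benefit of the embedding is that

$$y\in V,\ \ \|y\|\le R\quad\Longrightarrow\quad\|y\|_\infty\le R/\sqrt m\le\beta/R\le1.\tag{7}$$

**Algorithm.** One *run* consists of the following steps.

1. Draw a seed $X_0\sim p$. For $\ell=1,\dots,J$, form
$$Z_\ell=X_{\ell-1}+\sigma_{\ell-1}G_\ell,\qquad X_\ell=X_{\ell-1}-\sigma_{\ell-1}G_\ell.$$
Set $c_J=\Pi Z_1$.

2. For $\ell=J,J-1,\dots,2$, apply Theorem 2.1 to samples $(X+\sqrt{\sigma_\ell^2-1}\,G-c_\ell)/\sigma_\ell$ with fresh $X\sim p$. Let $T_\ell$ be the map that Theorem 2.2 assigns to the resulting train, and set
$$c_{\ell-1}=c_\ell+\sigma_\ell\,\Pi\,T_\ell\big((Z_\ell-c_\ell)/\sigma_\ell\big).$$

3. Apply Theorem 2.1 to samples $X-c_1$ with fresh $X\sim p$. If $v$ is the resulting frame, output $v(\cdot-c_1)$.

The learner performs $N$ independent runs. It passes their outputs $v_1,\dots,v_N$, together with fresh samples of $p$, to Theorem 2.3.

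### 2.2 Proof of the accuracy bound

Call a run *good* if its output represents the mean of the component that generated its seed. We show that a run is good with probability at least $1-b/2$.

Components of weight below $\beta/k$ generate the seed with probability at most $\beta$. Condition on a generating component $i$ with $w_i\ge\beta/k$. By (2), the views $Z_1,\dots,Z_J$ are then independent, with $Z_\ell\sim\mathcal N(\mu_i,\sigma_\ell^2I)$. All centers lie in $V$. We track the inequality

$$\|c_\ell-\mu_i\|\le R\sigma_{\ell-1}.\tag{8}$$

Since $\mathbb E\|c_J-\mu_i\|^2=2d$, Markov's inequality gives (8) for $\ell=J$ except with probability $4d/2^J\le b/4$.

Suppose (8) holds for some $\ell\ge2$. The samples used in that round come from an identity-covariance mixture with the original weights. Its $i$th mean is $y=(\mu_i-c_\ell)/\sigma_\ell$, which lies in $V$ and has norm at most $R$. By (7) and Theorem 2.1, the frame represents $y$ except with probability $\beta$.

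Neither $c_\ell$ nor this train depends on $Z_\ell$. Conditionally on them, $(Z_\ell-c_\ell)/\sigma_\ell$ has density $\phi_y$. Theorem 2.2 and $\Pi y=y$ give, except with further probability $2\beta$,

$$\|c_{\ell-1}-\mu_i\|\le\sigma_\ell R/2=R\sigma_{\ell-2}.$$

This is (8) for $\ell-1$.

At $\ell=1$, inequality (8) reads $\|c_1-\mu_i\|\le R$. By (7) and Theorem 2.1, Step 3 then makes the run good except with probability $\beta$. The total failure probability is at most

$$\beta+b/4+3\beta(J-1)+\beta\le b/2.$$

It remains to verify (6). For a good run $s$ whose seed came from component $i$, take $\theta_s$ from (4). Both $\sqrt{\phi_{\mu_i}}$ and $\langle\theta_s,v_s\rangle$ have $L^2$ norm at most one, so Cauchy–Schwarz gives

$$\big\|\phi_{\mu_i}-\langle\theta_s,v_s\rangle^2\big\|_{L^1}\le2\beta.$$

For every other run take $\theta_s=0$.

Let $\widehat w_i$ be the fraction of runs that are good and have their seed from component $i$. Then $\mathbb E\widehat w_i\le w_i$ and $\sum_i(w_i-\mathbb E\widehat w_i)\le b/2$. By Hoeffding's inequality and the choice of $N$, with probability at least $1-\delta/2$ every $\widehat w_i$ is within $b/(4k)$ of its expectation. On that event, the left side of (6) is at most

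$$2\beta+\sum_i|w_i-\widehat w_i|\le2\beta+b/2+b/4\le b.$$

Theorem 2.3 now gives total variation error at most $\varepsilon$, with overall failure probability at most $\delta$.

### 2.3 Worst-case cost

Each of $J$, $\beta^{-1}$, $n$, $N$, and $e^{R^2}=(2\sqrt k/\beta)^{80}$ is bounded by a universal polynomial in $d,k,\varepsilon^{-1},\log(1/\delta)$. None depends on the data. The learner makes $NJ$ calls to Theorem 2.1, evaluates fewer than $NJ$ denoising maps, and calls Theorem 2.3 once. The final program is the sampler of that theorem followed by $\Lambda^T$. This proves Theorem 1.1 from the three ingredients. □

## 3 A coordinate sweep with truncated features

This section proves Theorem 2.1. Put

$$\tau=\frac\beta{\sqrt{2n}},\qquad B=\Big(\frac{4ke^{R^2}}\tau\Big)^2,\qquad \xi=\frac{\beta\tau^2}{8k}.$$

Two levels of splitting by (2) turn an observation into four views with covariance $4I$. Keep two and divide them by two. Given the component $i$, the resulting vectors $Y,Y'$ are independent with density $\phi_{\mu_i/2}$.

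### 3.1 Choosing one matrix

Suppose $W_1,\dots,W_{j-1}$ have been chosen, so that $\widetilde u_j$ can be evaluated by (3). Define

$$g=\widetilde u_j\,\mathbf 1\{\|\widetilde u_j\|\le B\},\qquad g_i=\mathbb E\,g(\mu_i/2+G).$$

Conditional independence gives

$$M:=\mathbb E\,g(Y)g(Y')^T=\sum_{i=1}^kw_i\,g_ig_i^T.\tag{9}$$

Estimate $M$ by a symmetrized average over fresh observations. The summands have Frobenius norm at most $B^2$ and at most $2k$ rows. By Hoeffding's inequality, $\mathrm{poly}(k,B,\xi^{-1},\log(n/\beta))$ observations give Frobenius error at most $\xi/2$, except with probability $\beta/n$.

Next diagonalize the estimate approximately. On a symmetric $h\times h$ matrix, a classical Jacobi rotation uses only arithmetic, comparisons, and square roots. It multiplies the sum of squared off-diagonal entries by at most $1-2/(h(h-1))$ [GVL13, Section 8.5]. Hence $O(k^2\log(B/\xi))$ rotations reduce the off-diagonal Frobenius norm to at most $\xi/2$.

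Discarding the off-diagonal part and undoing the rotations gives a symmetric matrix $M'$ with a known orthonormal eigenbasis. When the estimate is accurate, $\|M'-M\|_{\mathrm{op}}\le\xi$. Take as the rows of $W_j$ the eigenvectors belonging to the $k_j$ largest eigenvalues of $M'$.

Doing this for $j=1,\dots,n$ always produces a train at the stated cost. With probability at least $1-\beta$, all $n$ estimates are accurate. We work on that event.

### 3.2 The loss at one coordinate

Fix $i$ satisfying (5), and write $a=\mu_i/2$. Let $H=I-W_j^TW_j$ be the projection onto the discarded directions.

If $H\ne0$, then $k_j=k$. Since $M$ has rank at most $k$, Weyl's inequality bounds every discarded eigenvalue of $M'$ above by $\xi$. Thus $HMH\preceq2\xi I$ in all cases. Every summand in (9) is positive semidefinite, so $w_i\|Hg_i\|^2\le2\xi$, and

$$\|Hg_i\|\le\sqrt{2\xi k/\beta}=\tau/2.\tag{10}$$

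Multilinearity gives $\mathbb E\,\widetilde u_j(a+G)=\widetilde u_j(a)$. To bound the effect of truncation, note that

$$\|\widetilde u_j-g\|\le B^{-1/2}\|\widetilde u_j\|^{3/2},\qquad \mathbb E_\phi\|\widetilde u_j\|^2\le2k,\qquad \mathbb E_\phi(\phi_a/\phi)^4=e^{6\|a\|^2}.$$

Hölder's inequality with exponents $4$ and $4/3$, together with $\|a\|\le R/2$, yields

$$\|\widetilde u_j(a)-g_i\|\le B^{-1/2}\,\mathbb E_\phi\Big[\frac{\phi_a}\phi\|\widetilde u_j\|^{3/2}\Big]\le B^{-1/2}e^{3\|a\|^2/2}(2k)^{3/4}\le\tau/2.\tag{11}$$

By (10) and (11), $\|H\widetilde u_j(a)\|\le\tau$. Consequently,

$$\|u_j(a)\|^2=\|\widetilde u_j(a)\|^2-\|H\widetilde u_j(a)\|^2\ge(1+a_j^2)\|u_{j-1}(a)\|^2-\tau^2.\tag{12}$$

### 3.3 Summing the losses

Divide (12) by $\prod_{l\le j}(1+a_l^2)\ge1$ and telescope. Using $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we get

$$\|u_n(a)\|^2\ge(1-n\tau^2)\prod_{j=1}^n(1+a_j^2)\ge\Big(1-\frac{\beta^2}2\Big)\exp\Big(\|a\|^2-\frac12\sum_ja_j^4\Big).$$

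By (5), $\sum_ja_j^4\le\|a\|_\infty^2\|a\|^2\le\beta^2/16$. Hence $\|u_n(a)\|^2\ge(1-\beta^2)e^{\|a\|^2}$.

Completing the square gives $\sqrt{\phi\,\phi_{\mu_i}}=e^{-\|a\|^2/2}\phi_a$. By multilinearity again, the orthogonal projection of $\sqrt{\phi_{\mu_i}}$ onto the span of the frame has coefficient vector

$$\theta=\int u_n\sqrt{\phi\,\phi_{\mu_i}}=e^{-\|a\|^2/2}\,u_n(a).$$

Since $\sqrt{\phi_{\mu_i}}$ is a unit vector in $L^2$, we have $\|\theta\|\le1$, and the squared residual equals $1-\|\theta\|^2\le\beta^2$. This is (4). □

## 4 Denoising by sequential prediction

This section proves Theorem 2.2.

### 4.1 Conditional densities and exact sampling

Split $W_j$ into two blocks of equal width, so that $u_j=(A_j+x_jA_j')u_{j-1}$. Compute the positive semidefinite matrices

$$S_n=I/k,\qquad S_{j-1}=A_j^TS_jA_j+(A_j')^TS_jA_j',$$

and put $h_j=u_j^TS_ju_j$. The function $h_j$ is nonnegative, depends only on $x_1,\dots,x_j$, and has degree at most two in $x_j$. Moreover,

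$$\int h_j\,\phi(x_j)\,dx_j=h_{j-1},\qquad h_n\phi=q,\qquad h_0=\int q=1.$$

It follows that $q(x)=\prod_jq_j(x_j\mid x_{<j})$, where the conditional density $q_j=(h_j/h_{j-1})\,\phi(x_j)$ has the form

$$q_j(t\mid x_{<j})=(1-\lambda_j+\gamma_jt+\lambda_jt^2)\,\phi(t).\tag{13}$$

If $h_{j-1}(x_{<j})=0$, then $q$ vanishes on all extensions of $x_{<j}$, and we set $\lambda_j=\gamma_j=0$. The coefficients depend only on $x_{<j}$ and take $\mathrm{poly}(n)$ operations to compute. Nonnegativity of (13) forces $0\le\lambda_j\le1$. Thus $q_j$ has mean $\gamma_j$ and second moment $1+2\lambda_j\le3$.

Under (13), $|t|$ has density $2(1-\lambda_j+\lambda_jt^2)\phi(t)$ on $(0,\infty)$. To sample it, take the norm of a standard Gaussian vector whose dimension is three with probability $\lambda_j$ and one otherwise. Then choose the sign with odds $q_j(|t|):q_j(-|t|)$. Doing so for $j=1,\dots,n$ samples $q$ exactly.

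### 4.2 The prediction error

Define $T$ by listing the conditional means:

$$T(x)=\big(\gamma_1,\ \gamma_2(x_1),\ \dots,\ \gamma_n(x_1,\dots,x_{n-1})\big).$$

Let $p_j(t)=\phi(t-y_j)$, whose second moment is $1+y_j^2\le2$. Let $\rho_j=\int\sqrt{p_jq_j}\,dt$, a positive function of $x_{<j}$. By Cauchy–Schwarz,

$$\begin{aligned}(\gamma_j-y_j)^2=\Big(\int t\,(q_j-p_j)\Big)^2&\le\int(\sqrt{q_j}-\sqrt{p_j})^2\cdot\int2t^2(q_j+p_j)\\&\le20(1-\rho_j)\le20\log(1/\rho_j).\end{aligned}$$

Each factor $\sqrt{p_jq_j}/\rho_j$ integrates to one in $x_j$. Integrating in the order $x_n,\dots,x_1$ therefore gives, for $Z\sim\phi_y$,

$$\mathbb E\bigg[\sqrt{\frac{q(Z)}{\phi_y(Z)}}\;e^{\|T(Z)-y\|^2/20}\bigg]\le\int\prod_{j=1}^n\frac{\sqrt{p_jq_j}}{\rho_j}\,dx=1.\tag{14}$$

By Markov's inequality, the quantity in brackets is at most $1/\beta$ except with probability $\beta$.

Now take $\theta$ from (4). Wherever $\|v\|<\sqrt{\phi_y}/2$, we have $\phi_y\le4(\sqrt{\phi_y}-\langle\theta,v\rangle)^2$. This set therefore has $\phi_y$-probability at most $4\beta^2\le\beta$. Outside it, $\sqrt{q/\phi_y}\ge1/(2\sqrt k)$. With probability at least $1-2\beta$ both bounds apply, and

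$$e^{\|T(Z)-y\|^2/20}\le2\sqrt k/\beta.\qquad\square$$

## 5 Least-squares fitting and capped rejection

This section proves Theorem 2.3. The reference density

$$r=\frac1{Nk}\sum_{s=1}^N\|v_s\|^2$$

can be sampled exactly: choose $s$ uniformly, use Section 4.1, and translate. Let $\mathcal K$ be the set of tuples $C=(C_1,\dots,C_N)$ of $k\times k$ matrices with every $\|C_s\|_F\le1$. Define

$$\Psi=\bigg(\frac{k\,v_sv_s^T}{\sum_{s'}\|v_{s'}\|^2}\bigg)_{s\le N},\qquad f_C=\langle C,\Psi\rangle,$$

with $\Psi=0$ where the denominator vanishes. We regard $C$ and $\Psi(x)$ as Euclidean vectors with $D=Nk^2$ entries. For $C\in\mathcal K$,

$$\|\Psi\|\le k,\qquad|f_C|\le k,\qquad f_C\,r=\frac1N\sum_sv_s^TC_sv_s.$$

The tuple $C^*=(\theta_s\theta_s^T)_s$ lies in $\mathcal K$. Writing $f_*=f_{C^*}$, hypothesis (6) becomes $\|p-f_*r\|_{L^1}\le b$.

**The loss.** Put $\mathcal L(C)=\mathbb E_rf_C^2-2\,\mathbb E_pf_C$. Expanding the square shows that, for $C\in\mathcal K$,

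$$\begin{aligned}\mathbb E_r(f_C-f_*)^2&=\mathcal L(C)-\mathcal L(C^*)+2\int(f_C-f_*)(p-f_*r)\\&\le\mathcal L(C)-\mathcal L(C^*)+4kb.\end{aligned}\tag{15}$$

**Minimization.** The quadratic $\mathcal L$ is determined by $\mathbb E_r\Psi\Psi^T$ and $\mathbb E_p\Psi$. Replace both expectations by empirical averages to obtain $\widehat{\mathcal L}$. By Hoeffding's inequality, $O(k^4D^4b^{-2}\log(D/\delta))$ draws estimate all their entries to within $b/(3D^2)$, except with probability $\delta/2$. The entries of $C$ lie in $[-1,1]$, so on this event $|\widehat{\mathcal L}-\mathcal L|\le b$ throughout $\mathcal K$.

We use the following guarantee [Bub15, Theorem 3.2]. Suppose a compact convex set lies within distance $\varrho$ of a starting point in it, and a convex function has gradient norm at most $\Gamma$ on the set. Then the average of $t$ projected gradient iterates with step size $\varrho/(\Gamma\sqrt t)$ has value within $\varrho\Gamma/\sqrt t$ of the minimum.

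On every outcome, $\widehat{\mathcal L}$ is convex. Starting from zero, we may take $\varrho=\sqrt N$ and $\Gamma=4k^2$. Projection onto $\mathcal K$ just rescales each block whose norm exceeds one. Thus $\lceil16Nk^4/b^2\rceil$ iterations give $\widehat C\in\mathcal K$ that minimizes $\widehat{\mathcal L}$ to within $b$.

On the event above, $\mathcal L(\widehat C)\le\mathcal L(C^*)+3b$, so (15) gives $\mathbb E_r(f_{\widehat C}-f_*)^2\le7kb$. Put $f=\max(f_{\widehat C},0)$. Since $p\ge0$, taking the positive part cannot increase the error, and Cauchy–Schwarz gives

$$\|fr-p\|_{L^1}\le\|f_{\widehat C}\,r-p\|_{L^1}\le\sqrt{7kb}+b\le4\sqrt{kb}=\varepsilon/2.\tag{16}$$

**The sampler.** Propose $X\sim r$ and accept with probability $f(X)/k$. Return zero if $\lceil2k\log(2/\varepsilon)\rceil$ proposals are all rejected.

By (16), $z=\int fr$ satisfies $|z-1|\le\varepsilon/2$. An accepted point has density $fr/z$, and

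$$\mathrm{TV}(fr/z,\,p)\le\tfrac12\big(|1-z|+\|fr-p\|_{L^1}\big)\le\varepsilon/2.$$

Each proposal is accepted with probability $z/k\ge1/(2k)$, so all are rejected with probability at most $\varepsilon/2$. The total error is at most $\varepsilon$. The program stores the $N$ trains, their shifts, and $\widehat C$, and every loop has a preset polynomial length. □

## 6 Scope of the argument

The exponents obtained here are universal but large, and we have not tried to reduce them. The proof concerns the exact-real model of Theorem 1.1. It does not address the separate finite-bit results [ZXH, Theorem A.1] and [DD26, Theorem 10.2], or the linear dependence on $\log(1/\delta)$ obtained in [DD26].

## AI methodology

An AI model developed the proof and wrote this text. The argument has not been refereed or checked by a proof assistant.
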